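# Restoring Exclusive Control under Imperfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belardinelli et al. reduced the verification of memoryless ATL\* on game structures with shared propositional control to the case of exclusive control. They assumed perfect information, and asked whether the reduction survives when agents observe only the atoms they control. For memoryless strategies we give a polynomial-time reduction from shared control with arbitrary sets of observed atoms. Its output is correct whatever the agents observe in addition to their own atoms, and it covers a Strategy Logic extending ATL\*. For ATL\*, the target can be a two-agent iterated boolean game. One step is simulated by exponentially many, and we prove this unavoidable for polynomial-size simulations with LTL guards in which agents observe only their own atoms. With perfect recall there is no computable reduction to such structures, while one further observed atom per agent suffices for ATL\*.

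## 1 Introduction

In logics of propositional control [12] and in iterated boolean games [9], agents act by setting the values of atoms, and every atom has a single owner. Gerbrandy [8] studied games in which an atom may have several owners. Belardinelli et al. [3] developed this idea into concurrent game structures with shared propositional control (CGS-SPC). Their main theorem reduces memoryless ATL\* on these structures to ATL\* on the structures with exclusive control (CGS-EPC) of [4]. Each agent writes her action on private copies of the atoms, and a dummy agent reads the copies and computes the next state.

That construction needs agents who read atoms they do not own. Its authors close by asking whether it goes through when agents observe only the atoms they can act upon. We call such structures *local*. The difficulty is that a shared atom carries information between its owners, whereas in a local CGS-EPC no agent ever learns anything about another.

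In this paper we strengthen the reduction and answer the question. Let $v$ be the largest number of atoms observed by an agent.

- For memoryless strategies, every CGS-SPC with imperfect information reduces in polynomial time to a CGS-EPC (Theorem 3). The same output is correct under local observation, under perfect information, and in all cases between. The reduction covers a Strategy Logic that expresses memoryless Nash equilibria. For ATL\*, two agents with unrestricted actions suffice (Corollary 4).
- The reduction simulates one step by $2^{v+1}+1$ steps. Among polynomial-size simulations by local CGS-EPC with LTL guards, this is optimal up to a factor polynomial in $v$ (Theorem 6). The bound needs no complexity assumption.
- For perfect recall, there is no computable reduction from local CGS-SPC to local CGS-EPC (Theorem 7). There is a polynomial one for ATL\* if each agent may observe one atom she does not own (Theorem 8).

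The closest later work that we know is by Belardinelli, Dima, Boureanu and Malvone [2]. They encode explicit imperfect-information structures using exclusive control, with an environment that reads the agents' actions and shows them their observations. Local structures forbid exactly this communication. He et al. [11] determine the complexity of memoryless strategic logics on general succinct systems, in which agents may read variables of the environment. Gutierrez, Perelli and Wooldridge [10] study exclusive control with partial visibility, including "myopic" strategies, which ignore the other agents.

We take the dummy agent, the private copies and the canonical states from [3]. Replacing an agent by the table of her answers recalls the oracle view of multi-prover proofs [7]. Theorem 7 is a short application of classical results [6, 14], and Theorem 8 is a serial version of the constructions in [2, 3]. Our main contributions are Theorems 3 and 6.

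Section 2 fixes the framework and Section 3 gives examples. Section 4 proves the main result. Sections 5 and 6 treat the lower bound and perfect recall, and Section 7 concludes.

## 2 Formal Framework

We add observation to the structures of [3], and then introduce the logics interpreted on them.

### 2.1 CGS with Control and Observation

**Definition 1 (CGS-SPC, CGS-EPC).** A *CGS-SPC* is a tuple $\mathcal G=\langle N,\Phi,(\Phi_i)_{i\in N},(V_i)_{i\in N},d,\tau\rangle$, where:

- $N$ is a set of $n\ge1$ agents, $\Phi$ is a finite non-empty set of atoms, and $S=2^\Phi$ is the set of states;
- agent $i$ *controls* $\Phi_i\subseteq\Phi$ and *observes* $V_i\subseteq\Phi$;
- the *protocol* $d$ gives a non-empty set of actions $d(i,s)\subseteq 2^{\Phi_i}$, with $d(i,s)=d(i,s\cap V_i)$;
- $\tau:S\times\prod_i2^{\Phi_i}\to S$ is the *transition function*.

It is a *CGS-EPC* if the sets $\Phi_i$ partition $\Phi$ and $\tau(s,\alpha)=\bigcup_i\alpha_i$.

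A structure has *perfect information* if $V_i=\Phi$ for all $i$, which is the setting of [3]. It is *local* if $V_i=\Phi_i$ for all $i$. Its observation sets are *admissible* if $V_i\supseteq\Phi_i$ for all $i$. Its protocol is *trivial* if $d(i,s)=2^{\Phi_i}$ always. The CGS-EPC with trivial protocol are the arenas of iterated boolean games.

Structures are given by boolean formulas defining the relations $\alpha_i\in d(i,s)$ and $p\in\tau(s,\alpha)$. Explicit tables can be converted to this form in polynomial time.

Let $Act(s)=\prod_i d(i,s)$. A *path* is a sequence $s_0s_1\dots$ such that, for each $k$, $s_{k+1}=\tau(s_k,\alpha^k)$ for some $\alpha^k\in Act(s_k)$.

A *memoryless strategy* for $i$ is a function on states with $\sigma_i(s)=\sigma_i(s\cap V_i)\in d(i,s)$. A *perfect-recall strategy* maps each non-empty sequence $o_0\dots o_k$ of subsets of $V_i$ into $d(i,o_k)$, and is applied to the observations $s_0\cap V_i,\dots,s_k\cap V_i$. For a joint strategy $\sigma_C$ of $C\subseteq N$, the set $out(s,\sigma_C)$ of *outcomes* consists of the paths from $s$ generated by actions in which the members of $C$ follow $\sigma_C$. Strategies are memoryless unless stated otherwise.

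### 2.2 Logics for Time, Strategies and Knowledge

We use a version of Strategy Logic [13] with outcome quantifiers and knowledge (compare [5, 11]), which we call SL. Each strategy variable $x$ belongs to one agent. State formulas $\varphi$ and path formulas $\psi$ are given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\lor\varphi\mid\exists x\,\varphi\mid[\bar x]\psi\mid E_C\varphi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\lor\psi\mid\bigcirc\psi\mid\psi\,\mathcal U\,\psi,$$

where $\bar x$ is a possibly empty set of variables of distinct agents. An assignment $\chi$ gives each variable a memoryless strategy of its agent. At a state $s$:

- $\exists x\,\varphi$ holds iff $\varphi$ holds for some choice of the value of $x$;
- $[\bar x]\psi$ holds iff every path in $out(s,\chi(\bar x))$ satisfies $\psi$;
- $E_C\varphi$ holds iff $\varphi$ holds at every $t\in S$ such that $t\cap V_i=s\cap V_i$ for some $i\in C$.

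Path formulas have their usual meaning on arbitrary infinite sequences of states, and $\Diamond,\Box$ are the usual abbreviations. LTL consists of the path formulas built from atoms by boolean and temporal operators.

ATL\* [1] has $\langle\!\langle C\rangle\!\rangle\psi$ in place of the last three state constructs. It says that some $\sigma_C$ makes all outcomes from the current state satisfy $\psi$. We read it with either kind of strategy. In the memoryless case it abbreviates $\exists\bar x\,[\bar x]\psi$, with one variable for each member of $C$. As in [3], ATL restricts $\psi$ to the forms $\bigcirc\varphi$ and $\varphi_1\,\mathcal U\,\varphi_2$.

SL also expresses subjective ability, by $\exists\bar x\,E_C[\bar x]\psi$. For goals $\gamma_i$, it expresses the existence of a Nash equilibrium in memoryless strategies by

$$\exists\bar x\bigwedge_{i\in N}\big([\bar x]\gamma_i\lor\neg\exists y_i\,[\bar x_{-i},y_i]\gamma_i\big).$$

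## 3 Examples of Control and Observation

A *parity structure* is a local CGS-SPC with trivial protocol in which $p\in\tau(s,\alpha)$ iff an odd number of agents $i$ have $p\in\alpha_i$.

**Example 1.** Let $\mathcal P_m$ be the parity structure with $\Phi=\Phi_1=Y\cup\{p\}$ and $\Phi_2=Y$, where $|Y|=m$ and $p\notin Y$. Whatever agent 1 does, every next value of $Y$ results from some action of agent 2. Agent 1 observes this value and can respond. For each $f:2^Y\to\{0,1\}$, written as a boolean formula, she has a memoryless strategy enforcing

$$\psi_f=\Box\big(\bigcirc p\leftrightarrow f(Y)\big).$$

Under local exclusive control, no agent can respond to another. Write $\Phi_C=\bigcup_{i\in C}\Phi_i$.

**Lemma 1.** *In a local CGS-EPC, let $s$ be a state and $\sigma_C$ a memoryless or perfect-recall joint strategy. There is a word $u\in(2^{\Phi_C})^\omega$ such that $out(s,\sigma_C)$ is the set of all paths from $s$ whose restriction to $\Phi_C$ is $u$. With perfect recall, the restriction of every path from $s$ arises in this way.*

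*Proof.* Agent $i$ observes only $s\cap\Phi_i$ and her own past actions. By induction, $\sigma_i$ determines the sequence of her actions. These actions can be read off a path, which gives the first claim. For the second, let each agent follow the given sequence of actions on its prefixes, and play any allowed action elsewhere. ∎

The next example shows that a simulation must skip its intermediate states when evaluating formulas.

**Example 2.** Take the parity structure in which two agents share a single atom $p$. The formula $\langle\!\langle1\rangle\!\rangle{\bigcirc}p$ is false everywhere, and hence so is $\langle\!\langle1,2\rangle\!\rangle\Diamond\langle\!\langle1\rangle\!\rangle{\bigcirc}p$.

The translation in [3] doubles $\bigcirc$ and leaves $\mathcal U$ unchanged. In the structure built there, the agents can reach an intermediate state in which exactly one copy of $p$ is true. At that state $\langle\!\langle1\rangle\!\rangle{\bigcirc}{\bigcirc}p$ holds, so the translated formula is true. The clause for $\mathcal U$ therefore needs to be relativised, as it is below. Our proofs do not use the theorem of [3].

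## 4 Restoring Exclusive Control without Observation

The construction has three ingredients. First, an agent who cannot see the state recites her whole strategy, one observation at a time. Second, the dummy agent guesses the joint action, and a formula discards the paths on which the guess contradicts the recital. Third, everything except the clocks is erased whenever a choice is made, so that seeing more is of no use.

Fix a CGS-SPC $\mathcal G$. Let $v=\max(1,\max_i|V_i|)$, $L=2^v$ and $D=2L+1$. Order each $V_i$, and let $\#_i(s)<L$ be the number whose binary digits describe $s\cap V_i$. For $j<L$, let $o_i(j)\subseteq V_i$ be the set described by the lowest $|V_i|$ digits of $j$. Thus $o_i(\#_i(s))=s\cap V_i$.

A *clock* cycles through the $D$ values

$$\mathit{rest},\ (\mathit{dark},0),\ (\mathit{show},0),\ \dots,\ (\mathit{dark},L-1),\ (\mathit{show},L-1).$$

It uses two atoms for the phase and $v$ atoms for the number. The value $\mathit{rest}$ is coded by making all of them false.

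**Definition 2.** The CGS-EPC $\mathcal G'$ has agents $N\cup\{*\}$.

- Agent $i\in N$ controls a clock and a register $c_i=\{c_{ip}\mid p\in\Phi_i\}$, which holds a subset of $\Phi_i$.
- Agent $*$ controls a clock, the atoms $\Phi$, an atom $\mathit{jump}$, and a register $a=\{a_{ip}\mid i\in N,\ p\in\Phi_i\}$, which holds a joint action.

Every allowed action advances the agent's clock and makes her other atoms false, except for the following writes.

- **(P1)** At $(\mathit{dark},j)$, agent $i\in N$ writes any element of $d(i,o_i(j))$ into $c_i$.
- **(P2)** At $(\mathit{dark},j)$, agent $*$ writes any $t\in S$ into $\Phi$, any $\alpha\in Act(t)$ into $a$, and any value into $\mathit{jump}$.
- **(P3)** At $(\mathit{show},L-1)$, with $t$ in $\Phi$ and $\alpha$ in $a$, agent $*$ writes $t$ into $\Phi$ if $\mathit{jump}$ is true, and $\tau(t,\alpha)$ otherwise.

An agent whose clock atoms code no clock value has the single action $\emptyset$.

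Each protocol depends only on the agent's own atoms, so $\mathcal G'$ may be given any admissible observation sets. It has $O(n|\Phi|)$ atoms. Its protocol formulas are obtained in polynomial time from those of $\mathcal G$ and formulas for binary increment.

Every $s\in S$ is also a state of $\mathcal G'$, in which all new atoms are false. We call these states *canonical*. On a path from a canonical state all clocks agree, and the path splits into *rounds* of $D$ positions. In round $r$:

- position $rD$ is a canonical state $s_r$;
- position $rD+2j+1$ is the fixed state $z_j$, in which the clocks read $(\mathit{dark},j)$ and all other atoms are false;
- at position $rD+2j+2$ the clocks read $(\mathit{show},j)$.

The sequence $s_0s_1\dots$ is the *trace* of the path.

We now describe the paths on which $*$ guesses correctly. Let the boolean formulas $\mathit{rest}$ and $\mathit{show}$ test the phase of her clock, and let $\mathit{last}$ test for $(\mathit{show},L-1)$. Let $\mathit{hit}_i$ say that the number on her clock is $\#_i(t)$, where $t$ is the content of $\Phi$. For a set $Z$ of atoms, put $\mathit{same}(Z)=\bigwedge_{y\in Z}(y\leftrightarrow\bigcirc{\bigcirc}y)$.

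**Definition 3.** For $A\subseteq N$, the *guard* $F_A$ is $\Box(\theta\land\bigwedge_{i\in A}\theta_i)$, where

$$\theta=\neg\mathit{jump}\land\big(\mathit{rest}\to\mathit{same}(\Phi)\big)\land\big((\mathit{show}\land\neg\mathit{last})\to\mathit{same}(\Phi\cup a)\big),$$

$$\theta_i=(\mathit{show}\land\mathit{hit}_i)\to\bigwedge_{p\in\Phi_i}(a_{ip}\leftrightarrow c_{ip}).$$

The guard has $O(n|\Phi|)$ symbols and does not depend on $d$ or $\tau$.

For a memoryless strategy $\sigma_i'$ of $i\in N$ in $\mathcal G'$, define its *table* by

$$\hat\sigma_i(s)=\{p\in\Phi_i\mid c_{ip}\in\sigma_i'(z_{\#_i(s)})\}.$$

**Lemma 2.** *For all admissible observation sets in $\mathcal G'$:*

1. *The map $\sigma_i'\mapsto\hat\sigma_i$ sends the memoryless strategies of $i$ in $\mathcal G'$ onto those of $i$ in $\mathcal G$.*
2. *For $A,B\subseteq N$, $s\in S$ and every $\sigma_B'$, the traces of the paths in $out(s,\sigma_B')$ satisfying $F_A$ are exactly the paths in $out(s,\hat\sigma_{A\cap B})$.*
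3. *For all $s,t\in S$, some path from $s$ has a trace beginning with $s\,t$.*

*Proof.* (1) The value $\hat\sigma_i(s)$ depends only on $s\cap V_i$. By (P1) it belongs to $d(i,s\cap V_i)=d(i,s)$, so $\hat\sigma_i$ is a strategy. Conversely, given $\sigma_i$, let $i$ write $\sigma_i(o_i(j))$ at $(\mathit{dark},j)$ and take her only action elsewhere. This strategy reads only her own clock, and its table is $\sigma_i$.

(2) Take a path in $out(s,\sigma_B')$ satisfying $F_A$, and fix a round $r$. By $\theta$, the atoms $\Phi$ hold $s_r$ at every show position of the round, and $a$ holds the same joint action $\alpha^r$ at all of them. By (P2), $\alpha^r\in Act(s_r)$. Since $\mathit{jump}$ is false, (P3) gives $s_{r+1}=\tau(s_r,\alpha^r)$.

Let $i\in A\cap B$ and $j=\#_i(s_r)$. The position $(\mathit{show},j)$ follows the state $z_j$, so $c_i$ holds $\hat\sigma_i(s_r)$ there. As $\mathit{hit}_i$ is true at that position, $\theta_i$ gives $\alpha^r_i=\hat\sigma_i(s_r)$. Hence the trace is in $out(s,\hat\sigma_{A\cap B})$.

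Conversely, let $s_0s_1\dots\in out(s,\hat\sigma_{A\cap B})$ be generated by actions $\alpha^r$ that follow $\hat\sigma_{A\cap B}$. Build a path of $\mathcal G'$ in which, during round $r$:

- the agents in $B$ follow $\sigma_B'$;
- at every dark position, $*$ writes $s_r$ and $\alpha^r$ and leaves $\mathit{jump}$ false;
- each $i\in N\setminus B$ writes $\alpha_i^r$ at $(\mathit{dark},\#_i(s_r))$, and acts in any allowed way elsewhere.

These actions are allowed, the trace is $s_0s_1\dots$, and $\theta$ always holds. For $i\in A\setminus B$, the formula $\theta_i$ always holds by construction. For $i\in A\cap B$, it holds because $\alpha_i^r=\hat\sigma_i(s_r)$.

(3) At $(\mathit{dark},L-1)$, let $*$ write $t$ and make $\mathit{jump}$ true. ∎

Put $\odot\psi=\bigcirc(\neg\mathit{rest}\ \mathcal U\ (\mathit{rest}\land\psi))$. On a path from a canonical state, it says that $\psi$ holds from position $D$. The translation $tr$ fixes atoms, commutes with $\neg$, $\lor$ and $\exists x$, and satisfies

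$$\begin{aligned}
tr(\bigcirc\psi)&=\odot\,tr(\psi),\\
tr(\psi_1\,\mathcal U\,\psi_2)&=(\mathit{rest}\to tr(\psi_1))\ \mathcal U\ (\mathit{rest}\land tr(\psi_2)),\\
tr([\bar x]\psi)&=[\bar x]\,(F_N\to tr(\psi)),\\
tr(E_C\varphi)&=[\emptyset]\,\Big(\big(\textstyle\bigvee_{i\in C}\bigwedge_{p\in V_i}(p\leftrightarrow\odot p)\big)\to\odot\,tr(\varphi)\Big).
\end{aligned}$$

Thus $tr(\varphi)$ has $O(n|\Phi||\varphi|)$ symbols and no knowledge operator. Also $tr(\langle\!\langle C\rangle\!\rangle\psi)=\langle\!\langle C\rangle\!\rangle(F_N\to tr(\psi))$, so ATL\* is sent into ATL\* with the same coalitions.

**Theorem 3.** *Let strategies be memoryless. For every CGS-SPC $\mathcal G$ and SL sentence $\varphi$, the CGS-EPC $\mathcal G'$ and the sentence $tr(\varphi)$ are computable in polynomial time. For every $s\in S$ and all admissible observation sets in $\mathcal G'$,*

$$(\mathcal G,s)\models\varphi\quad\text{iff}\quad(\mathcal G',s)\models tr(\varphi).$$

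*In particular, this holds when $\mathcal G'$ is local and when $\mathcal G'$ has perfect information.*

*Proof.* The time bounds follow from the constructions above. For an assignment $\chi'$ in $\mathcal G'$ to the variables of agents in $N$, let $\hat\chi$ assign the corresponding tables. We prove two claims, for all $\chi'$, by simultaneous induction on formulas.

- (a) For $s\in S$: $(\mathcal G,\hat\chi,s)\models\varphi$ iff $(\mathcal G',\chi',s)\models tr(\varphi)$.
- (b) For a path $\lambda'$ from a canonical state, with trace $\lambda$: $(\mathcal G,\hat\chi,\lambda)\models\psi$ iff $(\mathcal G',\chi',\lambda')\models tr(\psi)$.

Atoms and boolean connectives are immediate. The case $\exists x\,\varphi$ follows from Lemma 2(1).

For $[\bar x]\psi$, apply Lemma 2(2) with $A=N$ and with $B$ the set of agents of $\bar x$. The outcomes of $\hat\chi(\bar x)$ are exactly the traces of the outcomes of $\chi'(\bar x)$ that satisfy $F_N$. Claim (b) for $\psi$ gives the equivalence.

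For $E_C\varphi$, Lemma 2(3) shows that the state at position $D$ of a path from $s$ ranges over all of $S$. So $tr(E_C\varphi)$ holds at $s$ iff $tr(\varphi)$ holds at every $t\in S$ that agrees with $s$ on some $V_i$ with $i\in C$. Now apply (a) to $\varphi$.

In (b), a state formula is handled by (a), since $\lambda$ and $\lambda'$ start in the same state. The formula $\mathit{rest}$ holds on $\lambda'$ exactly at the positions $rD$. The suffix of $\lambda'$ from $rD$ starts in a canonical state, and its trace is the suffix of $\lambda$ from $r$. The translations of $\bigcirc$ and $\mathcal U$ consult exactly these suffixes, so both cases follow from the induction hypothesis. ∎

With perfect information on both sides, we recover the reduction between model-checking problems stated in [3], though with longer rounds. For ATL\* we can also remove the protocols and all but two agents.

**Corollary 4.** *Memoryless ATL\* model checking on CGS-SPC reduces in polynomial time to the same problem on two-agent CGS-EPC with trivial protocol. The resulting instance has the same answer for all admissible observation sets. A formula $\langle\!\langle C\rangle\!\rangle\gamma$ with $\gamma$ in LTL is sent to a formula of the same form with a single agent in the coalition.*

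*Proof.* Merge the agents $N$ of $\mathcal G'$ into one agent $0$, with the product protocol. Every memoryless strategy of $0$ splits into a joint strategy $\sigma'_N$ of $\mathcal G'$ under perfect information, with the same outcomes. Every tuple of tables comes from a strategy of $0$ that reads only her clocks. By Lemma 2(2) with $B=N$ and $A=C$, the induction of Theorem 3 goes through with the clause

$$tr(\langle\!\langle C\rangle\!\rangle\psi)=\langle\!\langle0\rangle\!\rangle(F_C\to tr(\psi)).$$

We remove the protocols by a standard assume–guarantee encoding. For $k\in\{0,*\}$, let $R_k$ say that, at every position, the next values of $k$'s atoms form an allowed action. This is an LTL formula of size linear in her protocol formula. Make the protocols trivial, and replace each $\langle\!\langle0\rangle\!\rangle\xi$, from the inside out, by

$$\langle\!\langle0\rangle\!\rangle\big(R_0\land(R_*\to\xi)\big).$$

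A strategy witnessing the old formula at a state also witnesses the new one. Conversely, let $\sigma$ witness the new formula. At observations where $\sigma$ violates the old protocol, replace its action by an allowed one. No outcome of $\sigma$ meets such an observation, since all outcomes satisfy $R_0$. So every outcome of the modified strategy in the old structure is an outcome of $\sigma$ satisfying $R_*$, and hence satisfies $\xi$. ∎

Both $tr$ and the translation of [3] lead out of ATL. If only a local target is required, this can be avoided.

**Proposition 5.** *Memoryless ATL model checking on CGS-SPC reduces in polynomial time to memoryless ATL model checking on local CGS-EPC.*

*Proof.* Make $\mathcal G'$ local and change the protocol of $*$. At $\mathit{rest}$, she keeps the content $t$ of $\Phi$ and writes any $\alpha\in Act(t)$ into $a$. She keeps both until $\mathit{last}$, where she writes $\tau(t,\alpha)$ and clears $a$. She never sets $\mathit{jump}$.

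At $(\mathit{dark},j)$, an agent $i\in N$ still observes what she observes in $z_j$. So parts (1) and (2) of Lemma 2 hold as before, with $*$ now choosing $\alpha^r$ once per round. On paths from canonical states $\theta$ always holds. Thus $F_N$ amounts to $\Box\neg\mathit{bad}$, where $\mathit{bad}=\neg\bigwedge_i\theta_i$ is boolean. Use the clauses

$$\begin{aligned}
tr(\langle\!\langle C\rangle\!\rangle{\bigcirc}\varphi)&=\langle\!\langle C\rangle\!\rangle\big(\neg\mathit{last}\ \mathcal U\ (\mathit{bad}\lor(\mathit{last}\land\langle\!\langle\emptyset\rangle\!\rangle{\bigcirc}tr(\varphi)))\big),\\
tr(\langle\!\langle C\rangle\!\rangle\varphi_1\,\mathcal U\,\varphi_2)&=\langle\!\langle C\rangle\!\rangle\big((\mathit{rest}\to tr(\varphi_1))\ \mathcal U\ (\mathit{bad}\lor(\mathit{rest}\land tr(\varphi_2)))\big).
\end{aligned}$$

We argue by induction on formulas. The step from a $\mathit{last}$ position is deterministic. Hence an outcome that avoids $\mathit{bad}$ satisfies the new objective iff its trace satisfies the old one. So if $\sigma'_C$ wins, then $\hat\sigma_C$ wins.

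Suppose that $\hat\sigma_C$ wins. It remains to consider an outcome of $\sigma_C'$ that first meets $\mathit{bad}$ in some round $r$. By the argument for Lemma 2(2), applied to the earlier rounds, $s_0\dots s_r$ is a prefix of an outcome of $\hat\sigma_C$.

For $\bigcirc$, either $r=0$ and $\mathit{bad}$ occurs no later than the first $\mathit{last}$, or $r\ge1$ and $s_1$ satisfies $\varphi$. For $\mathcal U$, either the objective is fulfilled within $s_0\dots s_r$, or all these states satisfy $\varphi_1$. In each case the new objective holds. ∎

## 5 The Cost of Local Exclusive Control

The description of $\mathcal G'$ is short, but its rounds are exponentially long. We show that this is necessary for a class of simulations that allows extra agents, arbitrary encodings of states, and rounds of varying length.

**Definition 4.** A *guarded simulation* of $\mathcal P_m$ with *delay* $\Delta$ consists of a local CGS-EPC $\mathcal H$, a state $h$, a coalition $C$, LTL formulas $\Gamma$ and $F$, and a partial map $\pi$ from the states of $\mathcal H$ to those of $\mathcal P_m$. The *trace* of a path is the sequence of its defined $\pi$-values. We require:

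1. On every path from $h$ satisfying $\Gamma\land F$, the map $\pi$ is defined at least once in any $\Delta$ consecutive positions.
2. For every LTL formula $\psi$, we have $(\mathcal P_m,\emptyset)\models\langle\!\langle1\rangle\!\rangle\psi$ iff $C$ has a joint strategy all of whose outcomes from $h$ satisfy $\Gamma$ and, if they satisfy $F$, have a trace satisfying $\psi$.

Each of the two structures may be read with memoryless or with perfect-recall strategies.

Section 4 gives a guarded simulation with $O(m)$ atoms, $\Gamma=\top$, $|F|=O(m)$ and delay $2^{m+2}+1$. A simulation in the style of [3] would have $\Gamma=F=\top$ and delay 2.

Counting what the coalition can write in one round does not give a lower bound, because $F$ may check a guess against something written much later. We therefore combine counting with a cut-and-paste argument on an automaton for $F$. Every LTL formula $F$ is recognised by a nondeterministic Büchi automaton with $2^{O(|F|)}$ states [15].

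**Theorem 6.** *Suppose that a guarded simulation of $\mathcal P_m$ has $K$ atoms and delay $\Delta$. If $F$ is recognised by a nondeterministic Büchi automaton with at most $2^e$ states, where $e\in\mathbb N$, then*

$$\Delta\ \ge\ \frac{2^m}{10K(K+e)}.$$

*In particular, if $K$ and $|F|$ are polynomial in $m$, then $\Delta\ge 2^m/m^{O(1)}$.*

*Proof.* Put $M=2^m$, $q=K+e$, $T=2q$ and $\ell=(T+2)\Delta$. Partition $2^Y$ into $\lceil M/T\rceil$ blocks of at most $T$ elements. For a block $b=\{y_1,\dots,y_t\}$, let $\beta_b$ be the LTL formula saying that $Y$ has value $y_k$ at position $k$, for $1\le k\le t$.

Fix $f:2^Y\to\{0,1\}$. Agent 1 can enforce the formula $\psi_f$ of Example 1. Let $\sigma_f$ be a strategy of $C$ that witnesses condition 2 for $\psi_f$, and let $u_f$ be its word from Lemma 1.

Agent 1 cannot enforce $\neg\beta_b$, so $\sigma_f$ does not witness condition 2 for $\neg\beta_b$. All its outcomes satisfy $\Gamma$. Hence it has an outcome $\lambda_{f,b}$ that satisfies $F$ and whose trace satisfies $\beta_b$. This trace also satisfies $\psi_f$.

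Fix an accepting run of the automaton on $\lambda_{f,b}$. Let $\kappa_{f,b}$ be the pair consisting of the state $\lambda_{f,b}[\ell-1]$ and the automaton state reached after reading the first $\ell$ positions. This pair takes at most $2^q$ values. The *code* of $f$ consists of the first $\ell$ letters of $u_f$ and the pairs $\kappa_{f,b}$ for all blocks $b$.

We claim that the code determines $f$. Suppose that $f$ and $g$ have the same code, and fix a block $b$. Let $\mu$ agree with $\lambda_{f,b}$ on the first $\ell$ positions and with $\lambda_{g,b}$ afterwards. Since $\kappa_{f,b}=\kappa_{g,b}$, the sequence $\mu$ is a path from $h$, and the two runs combine into an accepting run on it. So $\mu$ satisfies $F$.

The words $u_f$ and $u_g$ have the same first $\ell$ letters, so the restriction of $\mu$ to the atoms of $C$ is $u_g$. By Lemma 1, $\mu$ is an outcome of $\sigma_g$. Its trace therefore satisfies $\psi_g$.

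By condition 1, the first $\ell$ positions of $\lambda_{f,b}$ contribute at least $T+2$ states to its trace. These states also begin the trace of $\mu$. For $1\le k\le t$, they give $Y$ the value $y_k$ at position $k$, and give $p$ the value $f(y_k)$ at position $k+1$. Hence $g(y_k)=f(y_k)$. As $b$ was arbitrary, $f=g$.

There are $2^M$ functions $f$, so counting codes gives

$$M\le K\ell+q\lceil M/T\rceil\le(2q+2)K\Delta+M/2+q.$$

Since $q,K,\Delta\ge1$, it follows that $M\le10qK\Delta$. ∎

Thus delay 2 with trivial guards requires exponentially many atoms. With $K$ and $|F|$ linear in $m$, the delay must be $\Omega(2^m/m^2)$, and our construction is within a factor $O(m^2)$ of this.

## 6 Strategies with Perfect Recall

With perfect recall, no delay and no increase in size can compensate for local observation. We use two classical results.

- **Büchi [6].** The monadic second-order theory of $(\mathbb N,<)$ is decidable.
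- **Pnueli and Rosner [14].** The following problem is undecidable. The input consists of disjoint finite sets of atoms $I_1,I_2,O_1,O_2$ and an LTL formula $\psi$ over them. The question is whether there are functions $f_i:(2^{I_i})^+\to2^{O_i}$ such that $\psi$ holds for every input sequence, when the value of $O_i$ at time $k$ is $f_i$ applied to the values of $I_i$ at times $0,\dots,k$.

**Theorem 7.** *There is no computable reduction from perfect-recall ATL\* model checking on local CGS-SPC to ATL\* model checking on local CGS-EPC, with either kind of strategy in the target. This holds already for three-agent parity structures.*

*Proof.* We first show that the target problem is decidable. For memoryless strategies, there are only finitely many strategies to try. For perfect recall, we quantify over words, as is done for myopic strategies in [10].

Evaluate the state subformulas at all states, from the inside out. By Lemma 1, $\langle\!\langle C\rangle\!\rangle\psi$ holds at $s$ iff there is a path $\lambda$ from $s$ such that every path from $s$ agreeing with $\lambda$ on $\Phi_C$ satisfies $\psi$. Once the state subformulas of $\psi$ are evaluated, this is a monadic second-order sentence over $(\mathbb N,<)$.

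We next show that the source problem is undecidable. Given an instance of the Pnueli–Rosner problem, take the parity structure with $\Phi_i=I_i\cup O_i$ for $i=1,2$, and $\Phi_3=I_1\cup I_2$. Read the input for time $k$ from state $k+1$, and the output for time $k$ from state $k+2$. Accordingly, obtain $\psi^*$ from $\psi$ by prefixing input atoms with $\bigcirc$ and output atoms with $\bigcirc\bigcirc$. We claim that the instance is positive iff $\langle\!\langle1,2\rangle\!\rangle\psi^*$ holds at $\emptyset$.

Given $f_1$ and $f_2$, let agent $i$ play $\emptyset$ at state $0$. At state $k+1$, let her play $f_i$ applied to her inputs for times $0,\dots,k$. These strategies enforce $\psi^*$.

Conversely, fix strategies enforcing $\psi^*$. Only agent $i$ controls $O_i$. By induction, her observations up to state $k+1$ are therefore a function of her inputs for times $0,\dots,k$. So is her output for time $k$, and this defines $f_i$. Every input sequence occurs on some outcome, since agent 3 can compensate for the others' actions on $I_1\cup I_2$. Hence $f_1,f_2$ solve the instance. ∎

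The obstacle disappears once each agent may observe one more atom.

**Theorem 8.** *Perfect-recall ATL\* model checking on CGS-SPC reduces in polynomial time to the same problem on CGS-EPC in which every agent observes her own atoms and at most one other atom. One step is simulated by $v+3$ steps.*

*Proof.* The agents are $N\cup\{*\}$, and their clocks count modulo $v+3$, with $\mathit{rest}$ meaning $0$. Agent $*$ controls and observes her clock, $\Phi$, the register $a$, and atoms $w_i$ for $i\in N$. Agent $i$ controls her clock, $c_i$ and a buffer of $v$ atoms. She observes these and $w_i$.

Every action advances the agent's clock and makes her other atoms false, except as follows. Invalid clock codes are treated as in Definition 2.

- At clock $k\le v+1$, agent $*$ keeps the content $t$ of $\Phi$. If $k<v$, she writes digit $k+1$ of $\#_i(t)$ into each $w_i$. If $k=v+1$, she writes any $\alpha\in Act(t)$ into $a$. At clock $v+2$, she writes $\tau(t,\alpha)$ into $\Phi$.
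- At clock $k$ with $1\le k\le v$, agent $i$ keeps the first $k-1$ digits of her buffer and copies $w_i$ into digit $k$. At clock $v+1$, with $j$ in her buffer, she writes any element of $d(i,o_i(j))$ into $c_i$.

Let $F=\Box\bigwedge_{i\in N}\bigwedge_{p\in\Phi_i}(a_{ip}\leftrightarrow c_{ip})$.

On a path from a canonical state, each round $r$ begins in a canonical state $s_r$. Agent $i$ has a choice only at clock $v+1$, when her buffer holds $\#_i(s_r)$. Her observations up to that point are determined by $s_0\cap V_i,\dots,s_r\cap V_i$ and her own earlier choices. By recursion on $r$, a strategy $\sigma_i'$ therefore defines a perfect-recall strategy $\hat\sigma_i$ in $\mathcal G$. Every strategy in $\mathcal G$ arises in this way, since the agent can apply it to the observations decoded from her successive full buffers.

The guard $F$ says that $a$ holds the actions actually chosen. So each outcome of $\sigma_C'$ satisfying $F$ has its trace in $out(s,\hat\sigma_C)$. Conversely, take a path in $out(s,\hat\sigma_C)$, generated by actions $\alpha^r$ that follow $\hat\sigma_C$. In round $r$, let $*$ write $\alpha^r$ and let each $i\in N\setminus C$ write $\alpha^r_i$. This gives an outcome of $\sigma_C'$ that satisfies $F$ and has the given trace.

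These are the facts needed for the case $\langle\!\langle C\rangle\!\rangle\psi$ in the induction of Theorem 3. Hence $tr$, with $F$ in place of $F_N$, preserves the truth of ATL\* state formulas at canonical states. ∎

## 7 Conclusion

The answer to the question of Belardinelli et al. depends on memory. For memoryless strategies, shared control with arbitrary observation sets reduces in polynomial time to exclusive control, even when agents observe only their own atoms. The reduction extends to SL, and its exponential delay is necessary for polynomial-size guarded simulations. For perfect recall, no computable reduction to local exclusive control exists, while one additional observed atom per agent suffices for ATL\*.

Our strategies are deterministic, and Lemmas 1 and 2 both depend on this. We leave open whether a similar reduction exists for randomised strategies.
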